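# Where the $\sqrt T$ regret lower-bound fails in the linear quadratic regulator with unknown dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret upper-bounds in reinforcement learning are often proved at each fixed environment, while the lower-bounds they are compared with are minimax. In the linear quadratic regulator with unknown dynamics both have rate $\sqrt T$, which leaves open at how many systems a single algorithm can do better. We answer this question for systems with $n$ states, $d$ inputs and an invertible state matrix. A Hölder condition characterizes exactly the sets of systems on which some algorithm has regret $o_p(\sqrt T)$, and those on which some algorithm has regret $O_p(T^\alpha)$, $0<\alpha<1/2$. Their largest possible Hausdorff dimension is
$$\min\{n^2+\alpha nd,\ n^2/(1-\alpha)\},$$
with $\alpha=1/2$ in the first case. For scalar systems, the rate $\sqrt T$ can therefore be beaten on a planar set of dimension $3/2$ and no more. One algorithm attains all these dimensions while keeping regret $O_p(\sqrt T)$ everywhere. We also show that regret $O_p(\sqrt T)$ forces regret $\Omega_p(\sqrt T)$ at almost every system, whereas for a general algorithm $\Omega_p(\sqrt T)$ can fail almost everywhere.

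## 1 Introduction

A learning algorithm is usually declared rate-optimal once its regret matches a lower-bound. A deployed controller, however, faces one fixed environment, and a minimax lower-bound need not apply to that environment. Statisticians met this issue when Hodges found an estimator that beats the information bound at a chosen parameter, and they resolved it by determining how rare such parameters must be. We do the same for regret in the linear quadratic regulator (LQR).

### 1.1 Problem statement

The state $x_t\in\mathbb R^n$ and control $u_t\in\mathbb R^d$ satisfy
$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}\mathcal N(0,I_n),$$
where $x_0$ is fixed, $\Theta=[A,B]$ is unknown, and the noise variance has been scaled to one. An algorithm $U$ chooses $u_t$ measurably from the observed history and an independent random seed. It is not told a horizon. Given positive definite $Q$ and $R$, its cost and regret are
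$$\mathcal J(U,T)=\sum_{t=1}^T\left(x_t^\top Qx_t+u_t^\top Ru_t\right),\qquad \mathcal R(U,T)=\mathcal J(U,T)-\mathcal J(U^*,T).$$
The oracle $U^*$ faces the same noise and applies the optimal gain $K=K(\Theta)$.

Wang and Janson (2022) give the upper-bound $\mathcal R(U,T)=O_p(\sqrt T)$ at each fixed system. They match it with the lower-bound of Simchowitz and Foster (2020), which they write as $\Omega_p(\sqrt T)$. That lower-bound is local minimax: for each horizon, some nearby system has large expected regret, and this system may change with the horizon. At one prescribed system the regret can be zero, since an algorithm may guess its gain. We therefore ask:

> On which sets of systems can a single algorithm beat the rate $\sqrt T$, and how large can these sets be?

The answer involves two measures of the difference between $\Theta$ and another system $\Theta'=[A',B']$:
$$a=\|(A'+B'K)-(A+BK)\|,\qquad b=\|B'-B\|,\qquad K=K(\Theta).\tag{1}$$
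Optimal play at $\Theta$ reveals the first difference but not the second. We show that regret $O_p(T^\alpha)$ is attainable precisely when the set has a countable cover on whose members $b=O(a^{1-\alpha})$. Regret $o_p(\sqrt T)$ corresponds to $b=o(\sqrt a)$.

### 1.2 Related works

Lower-bounds of order $\sqrt T$ for expected regret appear in Simchowitz and Foster (2020), Cassel et al. (2020) and Ziemann and Sandberg (2022). They exploit the lack of closed-loop identifiability studied by Polderman (1986). We use the perturbation direction and derivative formula of Simchowitz and Foster. Polylogarithmic regret is known to be possible under prior knowledge, such as knowledge of $B$ (Cassel et al., 2020; Jedra and Proutiere, 2022; Lee et al., 2024).

The closest recent works are by Liu. Liu (2026a) locates the boundary between logarithmic and square-root local minimax regret in structured models. Liu (2026b) studies minimax rates for partially observed systems on fixed parameter sets, by comparing control loss with information over pairs of models. Pairwise criteria for rates go back at least to Donoho and Liu (1991), and ours is also pairwise. It differs in concerning the rate at each individual system, for arbitrary sets, with no logarithmic slack, so that it separates $o_p$ from $O_p$. We know of no earlier determination of the exceptional sets or their dimension.

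In estimation, Le Cam (1953) showed that points of superefficiency form a null set. Selecting the first member of a countable family that fits the data is an idea from Cover (1973) and Dembo and Peres (1994). Our dimension formula has the form known for graphs of Hölder functions and fractional Brownian fields (Kahane, 1985). Those results do not apply directly, because the projection defining $a$ varies with $\Theta$. Conditions resembling $b=o(\sqrt a)$ also define vertical curves in the Heisenberg group (see Antonelli and Young, 2024).

### 1.3 Algorithm and assumptions

Fix a known matrix $K_0$, and let $\mathcal S$ be the open set of systems satisfying the following.

**Assumption 1 (Stability and invertibility).** The spectral radius of $A+BK_0$ is less than one, and $A$ is invertible.

Invertibility excludes only a null set, and it holds for every sampled continuous-time system. Write $L=A+BK$, which is stable, and let $P\succ0$ solve the Riccati equation, so that
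$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.\tag{2}$$

Our upper-bounds use the algorithm below. In it, $\xi_t\sim\mathcal N(0,I_d)$ is drawn afresh at each step, and ties are broken measurably.

**Algorithm 1: Projected Certainty Equivalent Control**

*Require:* $K_0$ and compact sets $E_1,E_2,\ldots\subset\mathcal S$. Set $\hat K_0=K_0$, $\hat L_0=0$, $\tilde\Theta_0=0$. In epoch $i=1,2,\ldots$:

1. Apply $u_t=K_0x_t+\xi_t$ for $i^4$ steps. Let $\mathcal B_i$ be the closed ball of radius $1/i$ around the least-squares estimate of $\Theta$ from these steps.
2. If $\mathcal B_i$ meets one of $E_1,\ldots,E_i$, let $E_j$ be the first that it meets. Set $\sigma_i=0$ and choose
$$\hat\Theta_i\in\arg\min_{\Theta'\in E_j\cap\mathcal B_i}\|A'+B'\hat K_{i-1}-\hat L_{i-1}\|.$$
Otherwise set $\sigma_i=2^{-i/4}$ and let $\hat\Theta_i$ be the point of $\mathcal B_i$ nearest to $\tilde\Theta_{i-1}$.
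3. Let $\hat K_i=K(\hat\Theta_i)$, or $K_0$ if $\hat\Theta_i$ is not stabilizable. Apply $u_t=\hat K_ix_t+\sigma_i\xi_t$ for $2^i$ steps. As a safeguard, once $\|(\hat K_i-K_0)x_t\|>i$, apply $u_t=K_0x_t$ at that step and for the rest of the epoch.
4. Regress $x_{t+1}$ on $(x_t,\xi_t)$ over these $2^i$ steps, obtaining coefficients $[\hat L_i,\hat N_i]$. Set $\tilde\Theta_i=[\hat L_i-\hat N_i\hat K_i/\sigma_i,\ \hat N_i/\sigma_i]$ if $\sigma_i>0$, and $\tilde\Theta_i=\hat\Theta_i$ otherwise.

The exponent $\alpha$ is not an input. Holding $K_0$ after the safeguard fires prevents oscillation between two gains, as in Lu and Mo (2021).

### 1.4 Notation

All norms are Euclidean or Frobenius. The constants hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ are deterministic and independent of time. We write $\mathcal R=\Omega_p(\sqrt T)$ when $\lim_{\epsilon\downarrow0}\limsup_T\mathbb P(\mathcal R\le\epsilon\sqrt T)=0$. Hausdorff dimension is denoted by $\dim$.

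For an ordered pair $(\Theta,\Theta')$, let $a,b$ be as in (1), and let $k=\|K(\Theta')-K(\Theta)\|$. With $v(\Theta,\Theta')=(A'-A)+(B'-B)K$ and $H=B'-B$,
$$\Theta'=\Theta+[v,0]+H[-K,I_d],\qquad a=\|v\|,\qquad b=\|H\|.\tag{3}$$
Finally, put
$$\Delta_t=u_t-Kx_t,\qquad D_T=\sum_{t<T}\|\Delta_t\|^2,\qquad X_T=\sum_{t<T}x_tx_t^\top,\qquad \Sigma=\sum_{i\ge0}L^i(L^i)^\top\succeq I_n.$$
The quantities $\Delta_t'$ and $D_T'$ are computed from the same history with $K(\Theta')$ in place of $K$.

### 1.5 Outline

Section 2 characterizes the exceptional sets, and Section 3 finds their largest dimension. Section 4 determines when $\Omega_p(\sqrt T)$ holds almost everywhere. The appendices contain the remaining proofs.

## 2 Characterizing the sets with regret below $\sqrt T$

The characterization uses the following notion.

**Definition 1.** A set $E\subset\mathcal S$ is *$\alpha$-thin* if it is covered by compact sets $E_1,E_2,\ldots\subset\mathcal S$ such that, for every $j$ and every $\Theta\in E\cap E_j$,
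$$b=O(a^{1-\alpha})\quad\text{as }\Theta'\to\Theta\text{ within }E_j.\tag{4}$$
It is *strictly $\alpha$-thin* if this holds with $o$ in place of $O$. No uniformity in $\Theta$ is required.

We prove necessity by a change of measure and sufficiency by a self-bounding recursion. Both use two preliminary facts, proved in Appendix A. The first is a version of the regret decomposition of Faradonbeh et al. (2020).

**Lemma 1.** For any algorithm and any $\Theta\in\mathcal S$, there are constants $c,C>0$ with
$$cD_{T+1}-O_p(1)\le\mathcal R(U,T)\le CD_{T+1}+O_p(1).$$
If $D_T=o_p(T)$, then $X_T/T\to\Sigma$ in probability.

**Lemma 2.** The map $K(\cdot)$ is smooth on $\mathcal S$. For each $\Theta\in\mathcal S$ there is $c_0>0$ such that all $\Theta'$ near $\Theta$ satisfy $k\lesssim a+b$, and satisfy $k\ge c_0b$ if $a\le c_0b$.

To compare two systems, define the event
$$\mathcal G_T(\lambda)=\left\{D_T\le\lambda,\ \ \tfrac T2I_n\preceq X_T\preceq2T\Sigma\right\}.$$

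**Lemma 3.** Fix an algorithm and $\Theta,\Theta'\in\mathcal S$. Let $\mathcal G=\mathcal G_T(\lambda)$ and $\iota=4\operatorname{Tr}(\Sigma)a^2T+2b^2\lambda$. Then $D_T'\ge k^2T/4-\lambda$ on $\mathcal G$, and
$$\mathbb P_{\Theta'}(\mathcal G^c)^2\le e^\iota\,\mathbb P_\Theta(\mathcal G^c),\qquad \mathbb P_\Theta(\mathcal G)^2\le e^\iota\,\mathbb P_{\Theta'}(\mathcal G).\tag{5}$$

*Proof.* Since $(K(\Theta')-K)x_t=\Delta_t-\Delta_t'$, on $\mathcal G$ we have $k^2T/2\le2D_T+2D_T'$. This is the first claim.

The conditional means of $x_{t+1}$ under the two systems differ by $g_t=vx_t+H\Delta_t$. On $\mathcal G$, $\sum_{t<T}\|g_t\|^2\le\iota$. Let $\mathcal F_t$ be generated by the seed and $x_0,\ldots,x_t$, and define the stopping time
$$\tau=T\wedge\min\Big\{t:\sum_{s\le t}\|g_s\|^2>\iota\Big\}.$$
As $\mathcal G\subset\{\tau=T\}$, both $\mathcal G$ and $\mathcal G^c$ belong to $\mathcal F_\tau$. On $\mathcal F_\tau$, the likelihood ratio $\Lambda=d\mathbb P_{\Theta'}/d\mathbb P_\Theta$ satisfies
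$$\Lambda^2=\exp\Big(\sum_{t<\tau}\big(2\varepsilon_t^\top g_t-2\|g_t\|^2\big)\Big)\exp\Big(\sum_{t<\tau}\|g_t\|^2\Big).$$
The first factor has mean one and the second is at most $e^\iota$. Cauchy–Schwarz gives the first inequality in (5). Exchanging the two measures, with the same $\tau$, gives the second. ∎

Let $\mathcal S_j$ be compact sets increasing to $\mathcal S$. For a given algorithm, define
$$F_\alpha(j,l)=\left\{\Theta'\in\mathcal S_j:\ \mathbb P_{\Theta'}(D_T'\le jT^\alpha)\ge1-1/l\ \text{ for all }T\ge1\right\}.\tag{6}$$
These sets are compact. Indeed, the law of a finite history is continuous in $\Theta'$ in total variation by Scheffé's lemma, and $D_T'$ is continuous in $\Theta'$ for each history. Each probability in (6) is therefore upper semicontinuous. By Lemma 1, a system with regret $O_p(T^\alpha)$ belongs, for each $l$, to some $F_\alpha(j,l)$.

**Lemma 4 (Necessity).** Fix an algorithm $U$ and a set $E\subset\mathcal S$.

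(i) If $0<\alpha<1/2$ and $\mathcal R(U,T)=O_p(T^\alpha)$ at every $\Theta\in E$, then $E$ is $\alpha$-thin.

(ii) If $0<\alpha\le1/2$ and each $\Theta\in E$ has a constant $C_\Theta$ with $\mathbb P_\Theta(\mathcal R(U,T)\le C_\Theta T^\alpha)\to1$, then $E$ is strictly $\alpha$-thin.

*Proof.* Use the cover $E_j=F_\alpha(j,4)$, and fix $\Theta\in E\cap E_j$. By Lemma 1, we can choose $M$ so that $\limsup_T\mathbb P_\Theta(\mathcal G_T(MT^\alpha)^c)$ is at most $1/4$ in case (i) and is zero in case (ii).

Suppose the required estimate fails at $\Theta$. Then there is a sequence $\Theta'\to\Theta$ in $E_j$, with $b>0$, along which $a^{1-\alpha}/b$ tends to zero in case (i) and is bounded in case (ii). In both cases $a=o(b)$, so eventually $k\ge c_0b$. Set
$$T=\left\lceil\left(\frac{4(M+j+1)}{c_0^2b^2}\right)^{1/(1-\alpha)}\right\rceil\to\infty,\qquad \mathcal G=\mathcal G_T(MT^\alpha).$$
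Lemma 3 gives $D_T'\ge(j+1)T^\alpha$ on $\mathcal G$. Since $\Theta'\in E_j$, it follows that $\mathbb P_{\Theta'}(\mathcal G^c)\ge3/4$. By (5),
$$\frac9{16}\le e^\iota\,\mathbb P_\Theta(\mathcal G^c),\qquad\text{where}\quad \iota\lesssim\left(\frac{a^{1-\alpha}}b\right)^{2/(1-\alpha)}+T^{2\alpha-1}.$$
In case (i), $\iota\to0$ and the probability has limit superior at most $1/4$. In case (ii), $\iota$ is bounded and the probability tends to zero. Each is a contradiction. ∎

For the converse we need some routine properties of Algorithm 1, also proved in Appendix A.

**Lemma 5.** Run Algorithm 1 at any $\Theta\in\mathcal S$. There are random variables $\zeta_i\ge0$ with $\sup_i\mathbb E\zeta_i^2<\infty$ such that, almost surely, the following hold for all large $i$:

(a) $\Theta\in\mathcal B_i$, and $\sum\|\Delta_t\|^2\lesssim i^4$ over step 1;

(b) the safeguard does not fire, and $\sum(\|x_t\|^2+\|\xi_t\|^2)\lesssim2^i$ over step 3;

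(c) $\|[\hat L_i,\hat N_i]-[A+B\hat K_i,\ \sigma_iB]\|\le\zeta_i2^{-i/2}$.

The data measure the closed loop at the gain that was played, whereas (4) concerns the closed loop at the optimal gain. The next proof shows that the discrepancy can be absorbed whenever $b=o(\sqrt a)$.

**Lemma 6 (Sufficiency).** Run Algorithm 1 at $\Theta\in\mathcal S$.

(i) Let $E_j$ be the first set containing $\Theta$. If (4) holds at $\Theta$ with $0<\alpha<1/2$, the regret is $O_p(T^\alpha)$. If its little-$o$ version holds with $0<\alpha\le1/2$, the regret is $o_p(T^\alpha)$.

(ii) If $\Theta$ is outside the closure of $\bigcup_jE_j$, the regret is $O_p(\sqrt T)$.

*Proof.* Statements about epochs below hold almost surely for large $i$.

(i) The sets preceding $E_j$ have positive distance from $\Theta$. By Lemma 5(a), step 2 therefore selects $E_j$, the true system is feasible, and $\hat\Theta_i\to\Theta$. Let $a_i,b_i,k_i$ refer to the pair $(\Theta,\hat\Theta_i)$, and write $\hat\Theta_i=[\hat A_i,\hat B_i]$. Feasibility and Lemma 5(c) give
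$$\|(\hat A_i-A)+(\hat B_i-B)\hat K_{i-1}\|\le2\zeta_{i-1}2^{-(i-1)/2}.$$
Replacing $\hat K_{i-1}$ by $K$ yields
$$a_i\le2\zeta_{i-1}2^{-(i-1)/2}+b_ik_{i-1}.$$
Under either hypothesis, Lemma 2 gives $b_i+k_i=o(\sqrt{a_i})$. Hence $b_ik_{i-1}\le(a_i+a_{i-1})/8$, and so
$$2^{i/2}a_i\le4\zeta_{i-1}+\tfrac12\,2^{(i-1)/2}a_{i-1}.$$
Iterating, we eventually have
$$2^{i/2}a_i\le W_i:=1+4\sum_{l=1}^{i-1}2^{-(i-1-l)}\zeta_l,\qquad\text{where }\sup_i\mathbb EW_i^2<\infty.$$

Let $M$ be such that $k\le Ma^{1-\alpha}$ near $\Theta$ in $E_j$. Since $\sigma_i=0$, step 3 contributes at most a constant times $2^ik_i^2\le M^22^{i\alpha}W_i^2$ to $D_T$. Thus, for $T\ge2$,
$$D_T\le\Xi_M+C\log^5T+CM^2\sum_{i:\,2^i\le4T}2^{i\alpha}W_i^2.$$
Here $\Xi_M$ is an almost surely finite variable accounting for the early epochs, and $C$ does not depend on $M$. The sum has expectation $O(T^\alpha)$, so $D_T=O_p(T^\alpha)$. Under the little-$o$ hypothesis, $M$ can be arbitrarily small, so $D_T=o_p(T^\alpha)$. Lemma 1 transfers these bounds to the regret.

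(ii) Now $\sigma_i=2^{-i/4}$. The ball $\mathcal B_i$ is convex and contains $\Theta$, so Lemma 5(c) gives
$$k_i\lesssim\|\hat\Theta_i-\Theta\|\le\|\tilde\Theta_{i-1}-\Theta\|\lesssim\zeta_{i-1}2^{-i/4}.$$
Step 3 contributes at most a constant times $2^i(k_i^2+\sigma_i^2)\lesssim2^{i/2}(1+\zeta_{i-1}^2)$. Summing as in (i) finishes the proof. ∎

Lemmas 4 and 6 together give the characterization.

**Theorem 1.** Let $E$ be any subset of $\mathcal S$.

1. For $0<\alpha<1/2$, some algorithm has regret $O_p(T^\alpha)$ at every point of $E$ if and only if $E$ is $\alpha$-thin.
2. For $0<\alpha\le1/2$, the following are equivalent:
   - some algorithm has regret $o_p(T^\alpha)$ at every point of $E$;
   - some algorithm satisfies $\mathbb P_\Theta(\mathcal R(U,T)\le C_\Theta T^\alpha)\to1$ at every $\Theta\in E$, for finite constants $C_\Theta$;
   - $E$ is strictly $\alpha$-thin.

For example, a set with known $B$ has $b=0$ and is thin for every $\alpha$. When $n=d=1$, equation (9) in Appendix A gives $P(\Theta')-P(\Theta)=cv+O(a^2+b^2)$ with $c\ne0$. Thinness then says that, locally on each piece, $B$ is a Hölder function of the optimal average cost $P$.

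## 3 Bounding the dimension of the exceptional sets

For $0<\alpha<1/2$, let $\mathcal E_\alpha(U)$ be the set of systems in $\mathcal S$ at which $U$ has regret $O_p(T^\alpha)$. Let $\mathcal E_{1/2}(U)$ be the set at which $\mathbb P_\Theta(\mathcal R(U,T)\le C_\Theta\sqrt T)\to1$ for some constant $C_\Theta$. The latter contains every system with regret $o_p(\sqrt T)$. Our main result gives the exact maximal size of these sets.

**Theorem 2.** For every algorithm $U$ and every $0<\alpha\le1/2$,
$$\dim\mathcal E_\alpha(U)\le\mathfrak d(\alpha):=\min\left\{n^2+\alpha nd,\ \frac{n^2}{1-\alpha}\right\}.$$
Conversely, one instance of Algorithm 1 has regret $O_p(\sqrt T)$ at every system in $\mathcal S$ and, for every $0<\alpha\le1/2$, has regret $o_p(T^\alpha)$ on a set of dimension $\mathfrak d(\alpha)$.

When $d\le2n$, the smallest possible codimension of a set with regret $o_p(\sqrt T)$ is thus $nd/2$. The proof rests on two geometric lemmas.

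**Lemma 7.** If $E$ is $\alpha$-thin with $0<\alpha<1/2$, or strictly $\alpha$-thin with $\alpha=1/2$, then $\dim E\le\mathfrak d(\alpha)$.

*Proof.* Fix $0<\epsilon<1/4$. At each point of $E\cap E_j$, we have $b=O(a^{1-\alpha})$ and $b+k=o(\sqrt a)$ within $E_j$. For an integer $M$, consider the points $\Theta\in E\cap E_j$ such that
$$b\le Ma^{1-\alpha},\qquad b+k\le\sqrt{\epsilon a}\tag{7}$$
for all $\Theta'\in E_j$ within distance $1/M$. Cut this set into finitely many pieces of diameter less than $1/M$. As $j$ and $M$ vary, we obtain countably many pieces covering $E$, and (7) holds for every ordered pair in each piece.

Call the supremum of $a$ over ordered pairs in a set its *width*. Let $F$ be a subset of one piece, with width at most $r$, and fix $\Theta\in F$. For $\Theta',\Theta''\in F$,
$$v(\Theta',\Theta'')=v(\Theta,\Theta'')-v(\Theta,\Theta')+(B''-B')\big(K(\Theta')-K(\Theta)\big).$$
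By (7), the last term has norm at most $\epsilon r$. The map $v(\Theta,\cdot)$ sends $F$ into a ball of radius $r$ in $\mathbb R^{n\times n}$. Split that ball into at most $(5/\epsilon)^{n^2}$ cells of diameter at most $\epsilon r$. The identity shows that their preimages in $F$ have width at most $2\epsilon r$.

Iterating, each piece is covered by $O(r^{-s})$ of its subsets of width at most $r$, where
$$s=n^2\,\frac{\log(5/\epsilon)}{\log(1/(2\epsilon))}.$$
In the coordinates (3) centered at one of its points, each such subset lies in $\{\|v\|\le r,\ \|H\|\le Mr^{1-\alpha}\}$. It can therefore be covered by $O(r^{-\alpha nd})$ balls of radius $r$, or by one ball of radius $O(r^{1-\alpha})$. Countable stability of dimension gives
$$\dim E\le\min\{s+\alpha nd,\ s/(1-\alpha)\}.$$
Finally, $s\to n^2$ as $\epsilon\to0$. ∎

**Lemma 8.** For $0<\alpha\le1/2$, every nonempty open subset of $\mathcal S$ contains a compact set $E$ with $\dim E\ge\mathfrak d(\alpha)$ on which $b=o(a^{1-\alpha})$ as $\Theta'\to\Theta$.

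*Proof.* **Construction.** Take a closed ball in the open set, with center $\Theta_*$. On this ball $K(\cdot)$ is bounded and Lipschitz. Put
$$r_l=1/l!,\qquad h_l=r_l^{1-\alpha}/l.$$
For large $l$ we have $r_{l-1}\le h_l$, $h_{l+1}\le h_l/2$ and $h_l^2\le r_l/l^2$. Let $\mathcal V_l$ be a maximal $r_l$-separated subset of the ball of radius $r_{l-1}/10$ about zero in $\mathbb R^{n\times n}$. Comparing volumes gives $|\mathcal V_l|\ge(l/10)^{n^2}$.

Fix a large $l_0$. To each finite word $(v_{l_0+1},\ldots,v_l)$ with $v_i\in\mathcal V_i$, attach an independent matrix, uniform on the ball of radius $h_l$ about zero in $\mathbb R^{n\times d}$. For an infinite word, let $H_l$ be the matrix attached to its prefix ending at level $l$. Define
$$\Theta_{l_0}=\Theta_*,\qquad \Theta_l=\Theta_{l-1}+[v_l,0]+H_l[-K(\Theta_{l-1}),I_d].$$
The $l$th increment is $O(h_l)$. For large $l_0$, the sequence therefore stays in the ball and converges uniformly over words. The set $E$ of limits is compact.

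**Hölder condition.** Suppose two words first differ at level $l$, and let their limits be $\Theta$ and $\Theta'$. From level $l-1$ onward, all points of both sequences are within $O(h_l)$ of $\Theta$. Their gains are then within $O(h_l)$ of $K(\Theta)$. Consequently,
$$B'-B=\sum_{i\ge l}(H_i'-H_i),\qquad v(\Theta,\Theta')=\sum_{i\ge l}(v_i'-v_i)+O(h_l^2).$$
Here $\|v_l'-v_l\|\ge r_l$, while $\sum_{i>l}\|v_i'-v_i\|\le2r_l/5$. For large $l_0$, every realization therefore satisfies
$$a\ge r_l/2,\qquad b\le4h_l.\tag{8}$$
If $\Theta'\to\Theta$ with $\Theta'\neq\Theta$, then $l\to\infty$ and $b/a^{1-\alpha}\lesssim1/l\to0$.

**Dimension.** We use the energy criterion: a set carrying a probability measure $\mu$ with $\iint\|\Theta-\Theta'\|^{-s}d\mu\,d\mu<\infty$ has dimension at least $s$ (Falconer, 2003, Theorem 4.13). Let $\mu$ be the image of the uniform product measure on words. Two independent words agree before level $l$ with probability
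$$\prod_{l_0<i<l}|\mathcal V_i|^{-1}\le r_l^{\,n^2-o(1)}.$$

Fix $0<s<\mathfrak d(\alpha)$. This means $s-\alpha\min\{s,nd\}<n^2$, so we can choose $0<s'<\min\{s,nd\}$ with $s-\alpha s'<n^2$. Take two words first differing at level $l$, and condition on all attached matrices except $H_l'$. Then $B'-B$ is uniform on a ball of radius $h_l$, so $\mathbb Eb^{-s'}\lesssim h_l^{-s'}$. By (8), $\|\Theta'-\Theta\|\gtrsim\max\{r_l,b\}$. Hence
$$\mathbb E\|\Theta'-\Theta\|^{-s}\lesssim r_l^{-(s-s')}h_l^{-s'}=r_l^{-s+\alpha s'-o(1)}.$$
The expected energy is thus at most a constant times $\sum_lr_l^{\,n^2-s+\alpha s'-o(1)}$, which is finite. Letting $s$ increase to $\mathfrak d(\alpha)$ along a sequence shows that almost every realization has $\dim E\ge\mathfrak d(\alpha)$. ∎

*Proof of Theorem 2.* The upper-bound follows from Lemmas 4 and 7.

For the converse, choose disjoint open balls in $\mathcal S$ converging to a point $\Theta_*\in\mathcal S$ that lies in none of them. Index them by the rational numbers $\alpha\in(0,1/2]$, and place the corresponding set of Lemma 8 in each. Run Algorithm 1 with a list consisting of these sets and $\{\Theta_*\}$.

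The sets are disjoint and their union is closed. By Lemma 6, the regret is $O_p(\sqrt T)$ everywhere and is $o_p(T^\alpha)$ on the set indexed by $\alpha$. For irrational $\alpha$, take the union of the sets with smaller indices and use the continuity of $\mathfrak d$. ∎

Since $\mathfrak d$ is strictly increasing, no algorithm attains an exponent below $\alpha$ throughout the set of Lemma 8. Every $\alpha\in(0,1/2]$ is therefore the optimal pointwise regret exponent of some compact class.

Theorem 2 also limits two-sided bounds on the Gram matrix $G_T=\sum_{t<T}z_tz_t^\top$, where $z_t=(x_t,u_t)$. Such bounds are the main tool of Wang and Janson (2022). With logarithmically more exploration, Wang and Janson (2021) obtain a deterministic equivalent for $G_T$. At the rate $\sqrt T$, even an equivalent up to constants is exceptional.

**Corollary 1.** Fix an algorithm. Consider the systems in $\mathcal S$ at which its regret is $O_p(\sqrt T)$ and $\mathbb P_\Theta(\Gamma_T\preceq G_T\preceq C\Gamma_T)\to1$, for some constant $C$ and deterministic matrices $\Gamma_T\succeq0$, both of which may depend on $\Theta$. These systems form a set of dimension at most $\mathfrak d(1/2)$.

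*Proof.* We have $D_T=\operatorname{Tr}([-K,I_d]G_T[-K,I_d]^\top)$. Thus $\gamma_T\le D_T\le C\gamma_T$ with probability tending to one, for deterministic $\gamma_T$. Since $D_T=O_p(\sqrt T)$, necessarily $\gamma_T=O(\sqrt T)$. By Lemma 1, the system belongs to $\mathcal E_{1/2}(U)$. ∎

## 4 Bounding the regret below by $\Omega_p(\sqrt T)$

Theorem 2 rules out $o_p(\sqrt T)$ at almost every system. The statement $\Omega_p(\sqrt T)$ is stronger, because it also rules out small regret along subsequences. It turns out to follow from the matching upper-bound.

**Theorem 3.** Let $U$ be any algorithm. At Lebesgue-almost every $\Theta\in\mathcal S$ at which $\mathcal R(U,T)=O_p(\sqrt T)$, we also have $\mathcal R(U,T)=\Omega_p(\sqrt T)$.

*Proof.* **Density points.** Define $\mathrm{Box}(\Theta,r)=\{\Theta':a\le r^2,\ b\le r\}$. By (3), its volume is a fixed multiple of $r^{2n^2+nd}$.

Let $F\subset\mathcal S$ be compact. Suppose two boxes with the same $r\le1$ and centers $\Theta_1,\Theta_2\in F$ intersect. Then $\|K(\Theta_1)-K(\Theta_2)\|\lesssim r$. The $B$-blocks of two points in the second box differ by at most $2r$, so their closed loops at the gain $K(\Theta_1)$ differ by $O(r^2)$. It follows that $\mathrm{Box}(\Theta_2,r)\subset\mathrm{Box}(\Theta_1,Cr)$.

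The greedy Vitali covering argument therefore applies to these boxes. Fix $\eta>0$, and let $Z$ consist of the points of $F$ that are centers of arbitrarily small boxes with at least a fraction $\eta$ of their volume outside $F$. For any open $O\supset F$, we can select disjoint such boxes inside $O$ whose constant enlargements cover $Z$. The outer measure of $Z$ is then at most a constant times $|O\setminus F|/\eta$, and so it is zero. Thus almost every point of $F$ is a density point of $F$ with respect to boxes.

**Change of measure.** After discarding a null set, we may assume that $\Theta$ is such a density point of every $F_{1/2}(j,l)$ containing it. Fix $l$, and choose $j$ with $\Theta\in F_{1/2}(j,l)$. Put $\omega=2\sqrt{j+2}/c_0$. Choose $0<\epsilon\le\min\{1,4\omega^2\}$ so small that
$$4\operatorname{Tr}(\Sigma)\epsilon^2+8\omega^2\epsilon\le1.$$
The set
$$\{\Theta':\ a\le\epsilon T^{-1/2},\ \ \omega T^{-1/4}\le b\le2\omega T^{-1/4}\}$$
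occupies a fixed positive fraction of $\mathrm{Box}(\Theta,2\omega T^{-1/4})$. For every large $T$ it therefore contains some $\Theta'\in F_{1/2}(j,l)$, and Lemma 2 gives $k\ge c_0b$.

Apply Lemma 3 with $\mathcal G=\mathcal G_T(\epsilon\sqrt T)$. On this event $D_T'\ge(j+1)\sqrt T$, so $\mathbb P_{\Theta'}(\mathcal G)\le1/l$. Also $\iota\le1$. By (5) and the convergence of $X_T/T$,
$$\limsup_T\mathbb P_\Theta(D_T\le\epsilon\sqrt T)\le\sqrt{e/l}.$$
Since $l$ is arbitrary, Lemma 1 completes the proof. ∎

The upper-bound hypothesis cannot be removed, as Appendix B shows by proving the following.

**Proposition 1.** There is an algorithm such that, for almost every $\Theta\in\mathcal S$, the regret is $o_p(\sqrt T)$ along some deterministic sequence of horizons depending on $\Theta$.

## 5 Discussion

The rate $\sqrt T$ is exact at almost every fixed system for every algorithm that attains it. It can be beaten on precisely the strictly $1/2$-thin sets, whose largest dimension is $n^2+\min\{nd/2,n^2\}$. Outside such a set, the constant in an $O_p(\sqrt T)$ bound must grow without limit as the failure probability shrinks.

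Algorithm 1 establishes what is possible. Its projections may be expensive, and its guarantees are not uniform over systems. Invertibility also matters: with $K_0=0$, the zero control has no regret on $\{A=0\}$, whose dimension $nd$ exceeds $\mathfrak d(1/2)$ when $d>2n$. We leave open the dimension formula at each lower rank of $A$, and the characterization at logarithmic rates.

## A Proofs from Section 2

### A.1 Proof of Lemma 1

Let $x_t^*$ be the oracle's state and $y_t=x_t-x_t^*$. Then $y_0=0$ and $y_{t+1}=Ly_t+B\Delta_t$. Stability of $L$ gives $\sum_{t\le T+1}\|y_t\|^2\lesssim D_{T+1}$. The two controls differ by $Ky_t+\Delta_t$, so
$$q_T:=\sum_{t=1}^T\left[y_t^\top Qy_t+(Ky_t+\Delta_t)^\top R(Ky_t+\Delta_t)\right]$$
satisfies $D_{T+1}-\|\Delta_0\|^2\lesssim q_T\lesssim D_{T+1}$.

By (2), $Qy_t+K^\top R(Ky_t+\Delta_t)=Py_t-L^\top Py_{t+1}$. Expand the cost around the oracle trajectory and use $Lx_t^*=x_{t+1}^*-\varepsilon_t$. The cross terms telescope, giving
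$$\mathcal R(U,T)=q_T+2x_1^{*\top}Py_1-2x_{T+1}^{*\top}Py_{T+1}+2\sum_{t=1}^T\varepsilon_t^\top Py_{t+1}.$$
Fix $\lambda>0$. Since $x^*_{T+1}=O_p(1)$, the boundary terms have absolute value at most $\lambda\|y_{T+1}\|^2+O_p(1)$. Since $y_{t+1}$ is $\mathcal F_t$-measurable, Markov's inequality for the exponential martingale gives
$$\Big|\sum_{t=1}^T\varepsilon_t^\top Py_{t+1}\Big|\le\lambda\sum_{t=1}^T\|Py_{t+1}\|^2+O_p(1).$$
Taking $\lambda$ small proves the first claim.

For the second, the ergodic theorem gives $T^{-1}\sum_{t<T}x_t^*x_t^{*\top}\to\Sigma$, while $\sum_{t<T}\|y_t\|^2=o_p(T)$. Cauchy–Schwarz handles the cross terms. ∎

### A.2 Proof of Lemma 2

The linearization of the Riccati equation in $P$ is $X\mapsto X-L^\top XL$, which is invertible. The implicit function theorem shows that $P$ and $K$ are smooth. In particular, $k\lesssim a+b$ by (3).

Differentiate (2) in the direction $[v,0]+H[-K,I_d]$, for which $\dot L=v+B\dot K$. In the first identity, the terms containing $\dot K$ cancel by the second, leaving
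$$\dot P=L^\top\dot PL+v^\top PL+L^\top Pv.\tag{9}$$
When $v=0$, this gives $\dot P=0$, and the second identity gives $(R+B^\top PB)\dot K=-H^\top PL$. Therefore
$$K(\Theta')-K=-(R+B^\top PB)^{-1}H^\top PL+O(a+b^2).$$
By (2), $A=(I_n+BR^{-1}B^\top P)L$, so $L$ is invertible. Hence $k\ge cb-C(a+b^2)$ near $\Theta$, which proves the claim for small $c_0$. ∎

### A.3 Proof of Lemma 5

We begin with a regression bound based on the small-ball method (see Simchowitz et al., 2018). Write $w_t=(x_t,\xi_t)$.

**Lemma 9.** Let $\mathcal I_i$ be deterministic time intervals of lengths $m_i\ge i$, and fix $C\ge1$. There are variables $\zeta_i$ with $\sup_i\mathbb E\zeta_i^2<\infty$ such that, almost surely, for all large $i$ satisfying $\sum_{\mathcal I_i}\|w_t\|^2\le Cm_i$,
$$\Big\|\Big(\sum_{\mathcal I_i}\varepsilon_tw_t^\top\Big)\Big(\sum_{\mathcal I_i}w_tw_t^\top\Big)^{-1}\Big\|\le\zeta_im_i^{-1/2}.$$

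*Proof.* For $t\ge1$, given everything drawn up to the choice of $u_{t-1}$, the vector $w_t$ is Gaussian with identity covariance. For a unit vector $\nu$, the conditional probability of $|\nu^\top w_t|\ge1$ is thus at least $0.3$. Azuma's inequality gives $\sum_{\mathcal I_i}(\nu^\top w_t)^2\ge m_i/4$, except with probability $O(e^{-cm_i})$.

By Borel–Cantelli, this eventually holds throughout a fixed $1/(4\sqrt C)$-net of the sphere. If $\sum_{\mathcal I_i}\|w_t\|^2\le Cm_i$, the triangle inequality then gives $\sum_{\mathcal I_i}w_tw_t^\top\succeq m_iI/16$. Take
$$\zeta_i=16m_i^{-1/2}\Big\|\sum_{t\in\mathcal I_i}\varepsilon_tw_t^\top\,\mathbf 1\Big\{\sum_{s\in\mathcal I_i,\,s\le t}\|w_s\|^2\le Cm_i\Big\}\Big\|.$$
Orthogonality of martingale increments gives $\mathbb E\zeta_i^2\le256nC$. ∎

If $x_{t+1}=L'x_t+e_t$ from time $t_0$ onward and $L'$ is stable, then for some $\rho<1$,
$$\|x_t\|\lesssim\rho^{t-t_0}\|x_{t_0}\|+\max_{t_0\le s<t}\|e_s\|,\qquad \sum\|x_t\|^2\lesssim\|x_{t_0}\|^2+\sum\|e_t\|^2.\tag{10}$$
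These bounds hold for $L'=A+BK_0$, and uniformly for $L'$ near $L$. Almost surely, all $\varepsilon_t$ and $\xi_t$ up to the end of epoch $i$ are $O(\sqrt i)$. Moreover, their summed squared norms over step 1 or step 3 are eventually at most $2(n+d)$ times the length of that step.

The safeguard ensures that $u_t-K_0x_t=O(i)$ through epoch $i$. By (10), $x_t=O(i)$ as well. Applying (10) to step 1 shows that eventually $\sum\|w_t\|^2\lesssim i^4$ there, and that this step ends at a state of size $O(\sqrt i)$.

In step 1, $(x_t,u_t)$ is a fixed invertible linear function of $w_t$. Lemma 9 therefore bounds the estimation error by a constant times $\zeta_i'/i^2$, with $\sup_i\mathbb E\zeta_i'^2<\infty$. As $\sum_i\mathbb E\zeta_i'^2/i^2<\infty$, this error is $o(1/i)$ almost surely. This proves (a).

Since $\hat\Theta_i$ and $\Theta$ both lie in $\mathcal B_i$, we have $\hat K_i\to K$. For large $i$, (10) thus applies to $A+B\hat K_i$. It gives $x_t=O(\sqrt i)$ in step 3, up to and including the first time at which the safeguard would fire. That is too small to fire it. The second bound in (10) now gives (b), and Lemma 9 gives (c). ∎

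## B Proof of Proposition 1

Set $T_l=2^{4^l}$ for $l\ge0$. For $l\ge1$, set $\epsilon_l=l^{-1/(2nd)}$ and $m_l=\lceil\epsilon_l\sqrt{T_l}\rceil$. Consider the shifted lattices
$$\mathcal Z_l=\epsilon_l^{-1}T_l^{-1/4}\left(\mathbb Z^{d\times n}+\chi_l\right).$$
Call $l$ *lucky* for $\Theta$ if $K(\Theta)$ is within $\epsilon_lT_l^{-1/4}$ of $\mathcal Z_l$. If the shifts $\chi_l$ are independent and uniform on the unit cube, these events are independent and have probabilities $\eqsim\epsilon_l^{2nd}=1/l$. By the second Borel–Cantelli lemma and Fubini's theorem, we can fix the shifts so that almost every $\Theta$ has infinitely many lucky indices.

The algorithm uses $K_0$ before time $T_0$. Its stage $l$ covers $T_{l-1}\le t<T_l$ and proceeds as follows.

1. Probe for $m_l$ steps as in step 1 of Algorithm 1.
2. Compute the optimal gain of the resulting least-squares estimate, using $K_0$ if none exists, and round it to the nearest point $\check K_l$ of $\mathcal Z_l$.
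3. Apply $u_t=\check K_lx_t$ for the rest of the stage, with the safeguard of Algorithm 1 at threshold $\log T_l$.

By (10), states and controls through stage $l$ are almost surely $O(\log T_l)$. Earlier stages therefore contribute $O(T_l^{1/4}\log^2T_l)$ to $D_{T_l}$. The probing contributes $O(m_l)$ and ends at a state of size $O(\sqrt{\log T_l})$.

By Lemmas 2 and 9, the unrounded gain has error $O_p(\epsilon_l^{-1/2}T_l^{-1/4})$, which is of smaller order than the lattice spacing. Along the lucky indices, we thus have $\|\check K_l-K\|\le\epsilon_lT_l^{-1/4}$ with probability tending to one. On this event, for large $l$, (10) shows that the safeguard does not fire and that the rest of the stage contributes $O(\epsilon_l^2\sqrt{T_l})$.

Hence $D_{T_l}=o_p(\sqrt{T_l})$ along the lucky indices. Lemma 1 gives the claim at the horizons $T_l-1$. ∎
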